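# Orthogonal prefilters from the Cauchy–Schwarz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen and Amghar [2017] found a threshold for the variance reduction that an orthogonal prefilter can achieve on irregularly spaced data while preserving linear functions. This paper gives a short proof of their result, in which the threshold is the Cauchy–Schwarz inequality for two vectors. The proof needs no eigenvalues, matrix norms or matrix square roots. It applies to any nonconstant covariate vector and any subsampling that discards at least two points, and it shows that the threshold is necessary as well as sufficient. For ordered covariates, the variance can always be halved if both end points are discarded and no two neighbours are retained. The paper also gives a short proof of the likelihood approximation used by the same authors in bandwidth selection, under their conditions on the coefficient threshold and their rate of sparsity.

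## 1 Introduction

The multiscale local polynomial transform [Jansen, 2013] extends the Laplacian pyramid [Burt and Adelson, 1983] to irregularly spaced observations. Each step passes from a fine grid to a coarse one, and a prefilter may be applied on the way to reduce the noise. Jansen and Amghar [2017] ask for prefilters that preserve polynomials and have orthogonal rows of equal length, so that white noise remains white.

Their main existence result is Lemma 3 of that paper, together with the construction in its Expressions (23)–(25). It provides such a prefilter for linear functions whenever the variance factor is at least an explicit value. The proof parametrises the prefilter through a null space, completes the square in a quadratic matrix equation, and solves that equation by an eigendecomposition and a matrix square root. The existence of the root is then reduced to a bound on a matrix norm, and finally to a $2\times2$ eigenvalue problem. We are not aware of any other proof.

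The proof below avoids the matrix equation. It overwrites the discarded entries of two vectors so that they are again orthogonal and of equal length, and then maps the old pair onto the new one by an orthogonal matrix. The threshold and the standardisation of the covariates are due to Jansen and Amghar. The underlying ideas are classical: storing missing length in spare coordinates is the principle of unitary dilation [Halmos, 1950], and vectors with the same inner products differ by an isometry [Horn and Olkin, 1996]. Orthogonal filters with polynomial moment conditions on scattered data also appear in Tausch and White [2003] and Harbrecht and Multerer [2021]. Those filters are not required to return the values of a polynomial on a prescribed subgrid.

Section 2 fixes the notation. Section 3 proves the existence theorem, recovers its original formulation, and adds two extensions. Section 4 is independent of these and treats the likelihood approximation from Appendix D of Jansen and Amghar [2017]. The last section makes the prefilter explicit and discusses what remains open. No result of Jansen and Amghar is used in the proofs.

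## 2 Subsampling and prefiltering

We work at a single resolution level, with $n$ fine scale points and $m\geq 1$ coarse scale points. These are $n_{j+1}$ and $n_j$ in Jansen and Amghar [2017]. The covariate vector $\boldsymbol{x}=(x_0,\ldots,x_{n-1})^T$ is assumed throughout to be nonconstant.

**Definition 1** *(orthogonal prefilter) Let $e\subset\{0,\ldots,n-1\}$ be a set of $m$ retained indices, and let $\mathbf{J}$ consist of the corresponding rows of $\mathbf{I}_n$. Let $\mathbf{X}$ be the $n\times\widetilde p$ matrix with rows $[1\ x_i\ \ldots\ x_i^{\widetilde p-1}]$. An orthogonal prefilter of order $\widetilde p$ with variance factor $\gamma>0$ is a real $m\times n$ matrix $\mathbf{F}$ such that*

$$\mathbf{F}\mathbf{F}^T=\gamma\mathbf{I}_m\qquad\text{and}\qquad\mathbf{F}\mathbf{X}=\mathbf{J}\mathbf{X}.\tag{1}$$

Standardise the covariates as $z_i=(x_i-\overline{x})/(\overline{x^2}-\overline{x}^2)^{1/2}$, with averages taken over all $n$ points. Then $\boldsymbol{z}$ and the vector of ones $\mathbf{1}$ are orthogonal, and both have squared length $n$. For $\widetilde p=2$, the second condition in (1) says that $\mathbf{F}\mathbf{1}=\mathbf{J}\mathbf{1}$ and $\mathbf{F}\boldsymbol{z}=\mathbf{J}\boldsymbol{z}$. The subgrid enters through

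$$\xi=\frac1m\sum_{i\in e}z_i\qquad\text{and}\qquad\zeta=1-\frac1m\sum_{i\in e}z_i^2,\tag{2}$$

which are the quantities (26) and (27) of Jansen and Amghar [2017].

## 3 Orthogonal prefilters

### 3.1 The existence theorem

**Theorem 1** *Let $m\leq n-2$. An orthogonal prefilter of order two with variance factor $\gamma$ exists if and only if*

$$\gamma\geq\gamma^*=\frac mn\left[1+\frac12\left(\sqrt{\zeta^2+4\xi^2}-\zeta\right)\right].\tag{3}$$

**Proof.** Every orthonormal set extends to an orthonormal basis. Hence the solutions of $\mathbf{F}\mathbf{F}^T=\gamma\mathbf{I}_m$ are the matrices $\mathbf{F}=\sqrt\gamma\,\mathbf{J}\mathbf{Q}$ with $\mathbf{Q}$ orthogonal. For the same reason, $(\sqrt\gamma\,\mathbf{Q}\mathbf{1},\sqrt\gamma\,\mathbf{Q}\boldsymbol{z})$ runs through all orthogonal pairs of vectors of squared length $\gamma n$. So a prefilter exists exactly when one such pair agrees with $(\mathbf{1},\boldsymbol{z})$ at the retained indices.

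Call the remaining entries of the pair $\boldsymbol{u},\boldsymbol{w}\in\mathbb{R}^{n-m}$, and write $\gamma n=m(1+t)$. By (2), the requirements are

$$\|\boldsymbol{u}\|^2=mt,\qquad\|\boldsymbol{w}\|^2=m(t+\zeta),\qquad\boldsymbol{u}^T\boldsymbol{w}=-m\xi.\tag{4}$$

As $n-m\geq2$, the angle between $\boldsymbol{u}$ and $\boldsymbol{w}$ can be chosen freely. Thus (4) is solvable exactly when the squared lengths are nonnegative and the Cauchy–Schwarz inequality holds:

$$t\geq0,\qquad t+\zeta\geq0,\qquad\xi^2\leq t(t+\zeta).\tag{5}$$

Since $(2t+\zeta)^2=\zeta^2+4t(t+\zeta)$, this is equivalent to $2t+\zeta\geq\sqrt{\zeta^2+4\xi^2}$, which is (3). □

**Remark 1** *The condition $t\geq0$ is the bound $\gamma\geq m/n$ from Lemma 1 of Jansen and Amghar [2017]. By (5), the value $\gamma=m/n$ is attained if and only if $\xi=0$ and $\zeta\geq0$. In particular, the coarse and fine grids must then have the same mean, however many nonzeros the prefilter has.*

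### 3.2 The original formulation

Lemma 3 of Jansen and Amghar [2017] is phrased in terms of auxiliary matrices from which the prefilter is to be built. Theorem 1 does not need them, but the statement about them follows as well.

Let the rows of $\mathbf{V}$ be an orthonormal basis of the orthogonal complement of $\mathbf{1}$ and $\boldsymbol{x}$. Write $\mathbf{J}\mathbf{V}^T\mathbf{V}\mathbf{J}^T=\mathbf{E}\boldsymbol{\Lambda}\mathbf{E}^T$, with $\mathbf{E}$ orthogonal and $\boldsymbol{\Lambda}$ diagonal. In the original setting the covariates are ordered and both end points are discarded, so the following hypothesis is met.

**Corollary 1** *Suppose that two distinct covariate values are discarded and that $\gamma\geq\gamma^*$. Then the diagonal entries of $\boldsymbol{\Lambda}$ are positive and at least $1-\gamma$. Hence $\mathbf{S}=\mathbf{E}(\boldsymbol{\Lambda}-(1-\gamma)\mathbf{I}_m)^{1/2}\mathbf{E}^T$ is real.*

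**Proof.** Take $\mathbf{F}$ from Theorem 1. The orthogonal projection $\mathbf{P}=\mathbf{I}_n-\mathbf{V}^T\mathbf{V}$ onto the span of $\mathbf{1}$ and $\boldsymbol{x}$ satisfies $\mathbf{F}\mathbf{P}=\mathbf{J}\mathbf{P}$. So $\mathbf{F}\mathbf{P}\mathbf{F}^T=\mathbf{J}\mathbf{P}\mathbf{J}^T$, which reads

$$\mathbf{J}\mathbf{V}^T\mathbf{V}\mathbf{J}^T-(1-\gamma)\mathbf{I}_m=(\mathbf{F}\mathbf{V}^T)(\mathbf{F}\mathbf{V}^T)^T.$$

The right hand side is positive semidefinite, giving the bound $1-\gamma$. For positivity, suppose that $\mathbf{V}\mathbf{J}^T\boldsymbol{c}=\mathbf{0}$. Then $\mathbf{J}^T\boldsymbol{c}$ lists the values of a linear function with two distinct zeros, so $\boldsymbol{c}=\mathbf{0}$. □

This completes the proof of the original result.

### 3.3 Higher orders and the factor one half

The argument for Theorem 1 carries over to any order.

**Lemma 1** *Let $\mathbf{X}$ have full column rank $\widetilde p\leq n-m$. An orthogonal prefilter of order $\widetilde p$ with variance factor $\gamma$ exists if and only if $\|\mathbf{J}\boldsymbol{v}\|^2\leq\gamma\|\boldsymbol{v}\|^2$ for all $\boldsymbol{v}$ in the column space of $\mathbf{X}$.*

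**Proof.** Orthonormalising the columns of $\mathbf{X}$ does not affect (1). As before, a prefilter then exists exactly when the discarded rows of $\mathbf{X}$ can be overwritten by an $(n-m)\times\widetilde p$ matrix $\mathbf{A}$ with

$$\mathbf{A}^T\mathbf{A}=\gamma\mathbf{I}_{\widetilde p}-(\mathbf{J}\mathbf{X})^T(\mathbf{J}\mathbf{X}).$$

Since $n-m\geq\widetilde p$, this is possible exactly when the right hand side is positive semidefinite. □

Jansen and Amghar conclude that $\gamma^*$ is near $1/2$ from the empirical observation that $\xi$ and $\zeta$ tend to be small. The conclusion in fact holds on every ordered grid.

**Corollary 2** *Let $x_0\leq\ldots\leq x_{n-1}$. Suppose that $e$ contains neither $0$ nor $n-1$, and no two consecutive indices. Then $m/n\leq\gamma^*\leq1/2$.*

**Proof.** The lower bound is clear from (3). For $v_i=\alpha+\beta x_i$, the sequence $v_i^2$ is nonincreasing up to some index $i_0$ and nondecreasing from there on. Pair each $i\in e$ with $i-1$ if $i\leq i_0$, and with $i+1$ otherwise. The partners are distinct discarded indices, and the value of $v^2$ at the partner of $i$ is at least $v_i^2$. Hence $2\|\mathbf{J}\boldsymbol{v}\|^2\leq\|\boldsymbol{v}\|^2$, and Lemma 1 gives a prefilter with $\gamma=1/2$. □

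For dyadic subsampling with $e=\{2,4,\ldots,2m\}$ and $n\in\{2m+2,2m+3\}$, the best variance factor therefore lies between $1/2-3/(2n)$ and $1/2$, whatever the spacing of the covariates.

## 4 The likelihood used in the choice of the bandwidth

For bandwidth selection, Jansen and Amghar [2017] model a detail coefficient by the density

$$f=(1-p)\phi_\epsilon+p\,g,\qquad 0\leq p\leq1.$$

Here $\phi_\epsilon$ is the $N(0,\epsilon^2)$ density, and $g$ is the convolution of the Laplace density $(a/2)e^{-a|d|}$ with $N(0,\sigma^2)$, where $\sigma\leq\epsilon$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

A threshold $\lambda$ splits the line into $B_0=[-\lambda\epsilon,\lambda\epsilon]$ and its complement $B_1$. On $B_i$, the density $f$ is replaced by $\widetilde f=\widetilde f_i\int_{B_i}f$, where

$$\widetilde f_0(d)=\frac{\phi_\epsilon(d)}{2\Phi(\lambda)-1}\qquad\text{and}\qquad\widetilde f_1(d)=\frac a2e^{-a(|d|-\lambda\epsilon)}.$$

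The resulting error in the expected log-likelihood is the Kullback–Leibler divergence $R=\int f\log(f/\widetilde f)\geq0$. Its asymptotic analysis can be replaced by one inequality.

**Theorem 2** *Let $b=a\epsilon$ and $\lambda\geq\max(2,b)$. Then*

$$R\leq p\,b\lambda^3+\frac{2\phi(\lambda)}{\lambda}\left(1+\log\frac\lambda b\right)\leq(p\lambda^2)(b\lambda)+\frac{e^{-\lambda^2/2}}{b}.\tag{6}$$

**Proof.** The argument is given in Appendix A.

Jansen and Amghar let $\lambda\to\infty$ with $a\lambda\to0$ and $e^{-\lambda^2/2}/a\to0$, the coefficients being standardised so that $\epsilon$ is of order one. Under these conditions, (6) gives $R\to0$ whenever $p\lambda^2$ is bounded. Their own estimate contains a term $\mathcal{O}(p\lambda^2)$ and so needs $p\lambda^2\to0$. With sample size $N$ and their choices $p=\mathcal{O}(\log(N)/N)$ and $\lambda=\sqrt{2\log N}$, the same conditions and the first bound in (6) give $R=o(\log^2(N)/N)$.

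## 5 Conclusions

### 5.1 Summary of the construction

Given $m\leq n-2$ and $\gamma\geq\gamma^*$, the proof of Theorem 1 yields a prefilter in the following steps.

- **Standardise** the covariates, and compute $\xi$, $\zeta$ and $t=\gamma n/m-1$.
- **Solve** (4), using two coordinates and setting the others to zero. For $t>0$, take $\boldsymbol{u}=\sqrt m\,(\sqrt t,0)$ and $\boldsymbol{w}=\sqrt m\,\bigl(-\xi/\sqrt t,\sqrt{t+\zeta-\xi^2/t}\bigr)$. For $t=0$, take $\boldsymbol{u}=(0,0)$ and $\boldsymbol{w}=(\sqrt{m\zeta},0)$.
- **Overwrite** the discarded entries of $\mathbf{1}$ and $\boldsymbol{z}$ by $\boldsymbol{u}$ and $\boldsymbol{w}$. Division by $\sqrt{\gamma n}$ gives orthonormal vectors $\boldsymbol{q}_1$ and $\boldsymbol{q}_2$.
- **Reflect** twice. With the Householder matrices $\mathbf{H}(\boldsymbol{r})=\mathbf{I}_n-2\boldsymbol{r}\boldsymbol{r}^T/\|\boldsymbol{r}\|^2$ and $\mathbf{H}(\mathbf{0})=\mathbf{I}_n$, set

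$$\mathbf{H}_1=\mathbf{H}(\mathbf{1}/\sqrt n-\boldsymbol{q}_1),\qquad\mathbf{H}_2=\mathbf{H}(\mathbf{H}_1\boldsymbol{z}/\sqrt n-\boldsymbol{q}_2),\qquad\mathbf{F}=\sqrt\gamma\,\mathbf{J}\mathbf{H}_2\mathbf{H}_1.$$

The first reflection sends $\mathbf{1}/\sqrt n$ to $\boldsymbol{q}_1$. The second sends $\mathbf{H}_1\boldsymbol{z}/\sqrt n$ to $\boldsymbol{q}_2$ and fixes $\boldsymbol{q}_1$, which is orthogonal to both. In this factored form, the prefilter is computed and applied in $\mathcal{O}(n)$ operations.

### 5.2 Discussion

The existence of an orthogonal prefilter of order two comes down to finding two plane vectors with given lengths and a given inner product. This accounts for the form of the threshold, for its sharpness, and for the role of two discarded points.

Like the original lemma, Theorem 1 says nothing about locality. The matrix in Section 5.1 is in general dense, and no claim is made about its performance in denoising. The question raised by Jansen and Amghar, whether a band matrix can achieve a given variance factor, is not settled here.

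## A Proof of Theorem 2

Rescaling does not change $R$, so assume that $\epsilon=1$, $a=b$ and $\sigma\leq1$. The log-sum inequality [Cover and Thomas, 2006, Theorem 2.7.1] states that, for positive numbers,

$$(r_1+r_2)\log\frac{r_1+r_2}{s_1+s_2}\leq r_1\log\frac{r_1}{s_1}+r_2\log\frac{r_2}{s_2}.$$

Its use for separating the components of a mixture is standard, see for instance Do [2003]. Applied on each $B_i$, it gives

$$R\leq(1-p)\left[T_0(\phi)+T_1(\phi)\right]+p\left[T_0(g)+T_1(g)\right],$$

where, for a density $h$,

$$T_i(h)=\int_{B_i}h\log\frac{h}{\mu\widetilde f_i}\qquad\text{with}\qquad\mu=\int_{B_i}h.$$

If $h\leq C\widetilde f_i$ on $B_i$ and $\mu\leq c\leq C$, then $\mu\log(c/\mu)\leq c$ shows that

$$T_i(h)\leq\mu\log(C/\mu)\leq c\left[1+\log(C/c)\right].\tag{7}$$

We bound the four terms in turn.

1. $T_0(\phi)=0$, because $\widetilde f_0$ is $\phi$ conditioned on $B_0$.

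2. On $B_1$, the ratio $\phi/\widetilde f_1$ decreases in $|d|$, because $\lambda\geq b$. So it is at most $C=2\phi(\lambda)/b$. The normal tail bound gives $\mu\leq c=2\phi(\lambda)/\lambda$. By (7), $T_1(\phi)\leq(2\phi(\lambda)/\lambda)\left[1+\log(\lambda/b)\right]$.

3. On $B_0$, we have $g\leq b/2$ and $\widetilde f_0\geq\phi(\lambda)$. As $\lambda\geq\sqrt{\pi/2}$, we may take $c=b\lambda$ and $C=b\lambda e^{\lambda^2/2}$. By (7), $T_0(g)\leq b\lambda(1+\lambda^2/2)$.

4. With $Z$ standard normal, $|d-\sigma Z|\geq|d|-\mathrm{sign}(d)\,\sigma Z$. Therefore
$$g(d)=\frac b2\,E\,e^{-b|d-\sigma Z|}\leq\frac b2e^{-b|d|+b^2/2}\leq\widetilde f_1(d).$$
The first inequality in (7), with $C=1$, gives $T_1(g)\leq\mu\log(1/\mu)\leq1-\mu=\int_{B_0}g\leq b\lambda$.

Since $\lambda\geq2$, the last two terms add up to at most $b\lambda^3$, which proves the first inequality in (6). The second follows from $1+\log y\leq y$ and $2\phi(\lambda)\leq e^{-\lambda^2/2}$. □
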